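# Efficient Conformal Reconciliation Characterizes Eccentric Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Principato et al. proved that reconciling hierarchical forecasts shortens component-wise conformal intervals, in expected squared length, when the residuals are elliptical. We determine exactly which affine families of square-integrable residual distributions have this property. The answer is the same for every hierarchy containing a genuine sum, and it is strictly larger than the elliptical class. It consists of the *eccentric* distributions, whose quantile regions are homothetic ellipsoids that need not be concentric. The same class is characterized by the existence of a projection that is optimal at all nodes at once. Skewed eccentric distributions exist in every dimension: among non-Gaussian normal variance-mean mixtures with nonzero drift, they are exactly the generalized hyperbolic distributions of index zero. Finally, the minimum-trace projection is always harmless if and only if the family is elliptical. On eccentric families it exceeds the optimal expected length by a factor of at most $3/\sqrt8$, and this constant is sharp.

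## 1 Introduction

This article identifies the distributional assumption under which forecast reconciliation makes conformal intervals more efficient.

### 1.1 Motivation

In hierarchical data, some components are linear combinations of others, as when regional demands add up to a national one. Reconciliation projects the forecasts onto the subspace where these constraints hold. Principato et al. (2026a) insert such a projection into split conformal prediction with signed scores and obtain two finite-sample efficiency guarantees. A fixed orthogonal projection reduces a weighted sum of expected squared lengths, and an oracle projection minimizes each of them.

Both guarantees assume elliptical residuals, whereas coverage needs no assumption on the shape of the distribution. It is natural to ask how much of ellipticity is needed.

One feature of their method suggests that some of it is not. With signed scores, the length of an interval is a difference of two order statistics, so any bias of the forecasts cancels. We show that a certain kind of skewness can be accommodated too, and that nothing further can.

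### 1.2 Related work

**Forecast reconciliation.** For mean squared error, orthogonal projections never hurt (Panagiotelis et al., 2021), and the minimum-trace [MinT] projection is optimal for unbiased forecasts (Wickramasuriya et al., 2019). These results use second moments only. Quantiles behave differently: Hu and Kang (2026) show that the affine maps preserving marginal quantiles are very restricted. Their result characterizes maps, whereas ours characterizes distributions.

**Efficiency of conformal prediction.** The closest results are Theorems 3 and 4 and Corollary 1 of Principato et al. (2026a). Their elliptical guarantee is also the one invoked in the application of Principato et al. (2026b). Henderson et al. (2024) likewise use ellipticity to compare conformal ellipsoids with balls. We know of no earlier necessary condition for the efficiency of reconciled intervals.

**Characterizations of distributions.** Expected order statistics determine a univariate distribution (Hoeffding, 1953); Lemma 5 below is a moment argument of this kind. Distributions whose halfspace-depth regions are *concentric* homothetic ellipsoids are elliptical (see Kong and Zuo, 2010; Nagy et al., 2019). We have not found the non-concentric class in the literature. Our main example builds on the univariate hyperbola distribution of Barndorff-Nielsen (1978).

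### 1.3 Contributions and challenges

**Main contributions.**

- **An exact characterization.** The guarantee for the fixed projection, and the existence of a projection optimal at every node, are each equivalent to eccentricity (Theorem 1). One hierarchy and an arbitrarily short interval of coverage levels suffice for necessity.
- **The role of ellipticity.** Ellipticity is exactly what makes the covariance matrix the right matrix for reconciliation (Theorem 2). Under eccentricity, using it costs at most about 6% in expected length (Theorem 3).
- **Skewed examples.** We classify the eccentric normal variance-mean mixtures (Theorem 4). We also construct an infinite-dimensional family of log-concave examples (Theorem 5).

**Technical challenges.** Sufficiency is short once the class has been identified. For necessity, we must recover a multivariate distribution from inequalities about a few order statistics, with no density, symmetry or convexity available. Existence is a separate problem, because a prescribed collection of one-dimensional marginals usually comes from no random vector.

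### 1.4 Outline

Section 2 states the setting and the guarantees studied. Section 3 gives the characterizations and sketches the main proof. Section 4 gives the skewed examples. Full proofs are in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$, and $e_i$ for the canonical basis vectors. The $i$-th row of a matrix $M$, seen as a column, is $M_i=M^\top e_i$. For a positive definite $\Gamma$, let $\|u\|_\Gamma=\sqrt{u^\top\Gamma u}$. Equality in distribution is denoted by $\overset{d}{=}$.

## 2 Objectives and methodology

**Setting.** Observations $y\in\mathbb R^m$ lie in the coherent subspace $\mathrm{Im}(H)$, where

$$H=\begin{bmatrix}\mathrm{Id}_n\\ H_{\rm sub}\end{bmatrix},\qquad 2\le n<m .$$

**Assumption 1 (in force throughout).** Some row of $H$ has at least two nonzero entries.

The hierarchy "Total = A + B" already satisfies it.

### 2.1 Methodology: component-wise conformal intervals with signed scores

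A trained regressor $\hat\mu$ is fixed, and its residuals $\hat s_t=y_t-\hat\mu(x_t)$ on $T$ calibration points are i.i.d. Let $P$ satisfy $PH=H$. Then the regressor $P\hat\mu$ has residuals $P\hat s_t$.

For a miscoverage level $\alpha\in(0,1)$, put $k=\lfloor (T+1)\alpha/2\rfloor$. At node $i$, the endpoints of the conformal interval are obtained by adding to the forecast the $k$-th smallest and the $k$-th largest of the numbers $(P\hat s_t)_i$. We denote its length by $L_i(P)$. The choice $P=\mathrm{Id}$ means no reconciliation.

For a positive definite $W$, let

$$P_W=H(H^\top WH)^{-1}H^\top W$$

be the $W$-orthogonal projection onto $\mathrm{Im}(H)$. We write $P_w$ when $W=\mathrm{diag}(w)$. The MinT projection is $P_{\Sigma^{-1}}$, where $\Sigma$ is the covariance matrix of the residuals.

### 2.2 Objectives: two efficiency guarantees

Ellipticity constrains the shape of the residuals and leaves their location and scatter free. We consider all assumptions of this kind.

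A *shape* is a random vector $z\in\mathbb R^d$, $d\ge3$, with a finite positive definite covariance matrix. Its *family* consists of the distributions of $a+Mz$, where $a\in\mathbb R^m$ and $M$ is any $m\times d$ matrix.

Fix weights $w\in(0,\infty)^m$ and a nonempty open interval $I\subseteq(0,1)$, for instance $I=(0.09,0.11)$. A pair $(T,\alpha)$ is *admissible* if $\alpha\in I$ and $k\ge1$. We study two properties of a shape.

**(W) Weighted improvement.** For every residual distribution in the family and every admissible pair,

$$\sum_{i=1}^m w_i\,\mathbb E\big[L_i(P_w)^2\big]\le\sum_{i=1}^m w_i\,\mathbb E\big[L_i(\mathrm{Id})^2\big].$$

**(O) Existence of an oracle.** For every residual distribution in the family and every admissible pair, some projection $P^\star$ onto $\mathrm{Im}(H)$ satisfies

$$\mathbb E\big[L_i(P^\star)^2\big]\le \mathbb E\big[L_i(P)^2\big]\quad\text{for all } i\in[m]\text{ and all projections }P\text{ onto }\mathrm{Im}(H).$$

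The projection $P^\star$ may depend on the distribution, on $T$ and on $\alpha$. Principato et al. (2026a) prove that elliptical shapes satisfy (W), and that MinT is an oracle for them when $\Sigma$ is invertible.

## 3 Analysis of the shapes for which reconciliation is efficient

### 3.1 Eccentric distributions

**Definition 1.** A shape $z$ is *eccentric* if there are a positive definite matrix $\Gamma$, a symmetric real random variable $\zeta$ with $\mathbb E[\zeta^2]=1$, and a curve $c:[0,\infty)\to\mathbb R^d$ such that, for all $u\in\mathbb R^d$ and $r,r'\ge0$,

$$u^\top z\ \overset{d}{=}\ \|u\|_\Gamma\,\zeta+u^\top c(|\zeta|)\qquad\text{and}\qquad \big|u^\top\big(c(r)-c(r')\big)\big|\le\|u\|_\Gamma\,|r-r'| . \tag{1}$$

The second condition makes $x\mapsto\|u\|_\Gamma x+u^\top c(|x|)$ nondecreasing. Hence the quantile function $Q_u$ of $u^\top z$ is given almost everywhere by

$$Q_u(p)=\|u\|_\Gamma\,Q_\zeta(p)+u^\top c\big(|Q_\zeta(p)|\big). \tag{2}$$

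To see the geometry, suppose that $Q_\zeta$ is continuous, and let $p>1/2$ and $r=Q_\zeta(p)$. The quantile region $\{x: u^\top x\le Q_u(p)\text{ for all }u\}$ is then the ellipsoid

$$\big\{x:\ \|x-c(r)\|_{\Gamma^{-1}}\le r\big\}.$$

These ellipsoids are nested and homothetic, and their centers move along $c$.

Elliptical shapes are the case where $c(|\zeta|)$ is almost surely constant. By (2), this is forced as soon as an eccentric shape is centrally symmetric.

### 3.2 Efficiency results: exact characterization

Let $\zeta^-$ and $\zeta^+$ be the $k$-th smallest and $k$-th largest of $T$ independent copies of $\zeta$. Define

$$\Lambda_{T,\alpha}=\mathbb E\big[(\zeta^+-\zeta^-)^2\big]\,\Gamma+\mathbb E\big[\delta\delta^\top\big],\qquad \delta=c(|\zeta^+|)-c(|\zeta^-|).$$

**Theorem 1.** *For every shape $z$,*

$$\text{(W)}\iff\text{(O)}\iff z\text{ is eccentric}.$$

*In that case, for residuals distributed as $a+Mz$ and every $P$ with $PH=H$,*

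$$\mathbb E\big[L_i(P)^2\big]=\big(PM\Lambda_{T,\alpha}M^\top P^\top\big)_{ii}. \tag{3}$$

*The oracle is then at least as efficient as $\mathrm{Id}$ at every node. If $M$ has rank $m$, one may take $P^\star=P_W$ with $W=(M\Lambda_{T,\alpha}M^\top)^{-1}$.*

In particular, neither property depends on $H$, $w$ or $I$. Among centrally symmetric shapes, ellipticity is necessary; for example, both properties fail for the uniform distribution on a cube.

*Sketch of proof.* Let $F(u)$ be the expected squared length for scalar scores $u^\top z$. We first show that each property holds exactly when $F$ is a quadratic form. For (W), we perturb coherent residuals and find that $\nabla F$ is additive. For (O), we find that the minimizers of $F$ along parallel lines depend linearly on the line, which characterizes ellipsoids.

Next we split $Q_u$ into its antisymmetric and symmetric parts about $p=1/2$. A moment argument shows that squares of linear functionals of either part are quadratic forms in $u$. The antisymmetric part is even in $u$, and it turns out to be a Euclidean norm times a fixed function. The symmetric part is odd in $u$, and it turns out to be linear. This gives (2). Appendix A has the details.

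**Challenges overcome.** The expected length depends only on the antisymmetric part of $Q_u$, so it cannot detect skewness. Our control of the symmetric part comes from the *square* in the criterion of Principato et al. (2026a), taken at finite $T$.

### 3.3 Efficiency results: the minimum-trace projection

In this subsection $d=m$, and the residuals are distributed as $a+Mz$ with $M$ invertible, so that MinT is defined.

**Theorem 2.** *A shape is elliptical if and only if*

$$\mathbb E\big[L_i(P_{\Sigma^{-1}})^2\big]\le\mathbb E\big[L_i(\mathrm{Id})^2\big]$$

*for all invertible $M$, all admissible pairs and all $i\in[m]$.*

That elliptical shapes satisfy this inequality is Corollary 1 of Principato et al. (2026a); the converse is new. Thus, for a skewed eccentric shape, an oracle exists but MinT can do harm. The next result gives the exact worst case of this harm in expected length.

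**Theorem 3.** *Let $z$ be eccentric. The projection $P_W$ with $W=(M\Gamma M^\top)^{-1}$ minimizes $\mathbb E[L_i(P)]$ over all $P$ with $PH=H$, simultaneously for all nodes and all admissible pairs. Moreover, for all such $P$,*

$$\mathbb E\big[L_i(P_{\Sigma^{-1}})\big]\le\frac{3}{\sqrt8}\ \mathbb E\big[L_i(P)\big].$$

*For each hierarchy and each admissible pair, no smaller constant works for all eccentric residuals, even with $P=\mathrm{Id}$.*

## 4 Skewed eccentric distributions

A standard model for skewed errors is the normal variance-mean mixture

$$z=Vb+\sqrt V\,g,\qquad g\sim\mathcal N(0,\Delta), \tag{4}$$

where $V>0$ is independent of $g$ (Barndorff-Nielsen et al., 1982). The generalized hyperbolic distributions of index $\lambda$ are obtained when $V$ has density proportional to $v^{\lambda-1}e^{-(\chi/v+\psi v)/2}$.

**Theorem 4.** *In (4), let $\Delta$ be positive definite, $b\ne0$, and $V$ nonconstant with $\mathbb E[V^2]<\infty$. Then $z$ is eccentric if and only if $V$ has density proportional to $v^{-1}e^{-(\chi/v+\psi v)/2}$ for some $\chi,\psi>0$.*

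*In that case, let $\eta=\sqrt{\chi/\psi}$ and $\kappa=\sqrt{\chi\psi}$, and let $\Theta$ have density proportional to $e^{-\kappa\cosh\theta}$. Then*

$$u^\top z\ \overset d=\ \sqrt{\chi\,u^\top\Delta u+\eta^2(u^\top b)^2}\ \sinh\Theta+\eta\,u^\top b\,\cosh\Theta . \tag{5}$$

So (W) and (O) hold at index zero, however large the drift $b$ is. They fail for every skewed normal inverse Gaussian or variance-gamma shape, however small $b\neq0$ is.

In (5) the centers move along a line. They can also follow essentially arbitrary small curves.

**Theorem 5.** *Let $c$ be a smooth $\mathbb R^d$-valued function with compact support in $(0,\infty)$. For all small enough $\varepsilon>0$, there is an eccentric shape with $\Gamma=\mathrm{Id}$, $\zeta\sim\mathcal N(0,1)$ and curve $\varepsilon c$. Its density is smooth and log-concave.*

If $c\ne0$, this distribution is not Gaussian. Yet in every unit direction, all its central interquantile ranges are exactly those of $\mathcal N(0,1)$.

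## 5 Discussion and future work

The two efficiency guarantees require quantile regions that are homothetic ellipsoids. A common center is needed only for the covariance matrix to identify the best projection.

Our necessity results concern whole affine families with finite variance. Reconciliation can still help for an individual distribution outside the eccentric class. For a single pair $(T,\alpha)$, Proposition 1 in Appendix A gives the exact condition, but we have no explicit description of the distributions that meet it. Two further questions remain open: which pairs $(\zeta,c)$ occur in a given dimension, and whether an approximate version of (W) forces approximate eccentricity.

## References

- O. Barndorff-Nielsen (1978). Hyperbolic distributions and distributions on hyperbolae. *Scand. J. Statist.* 5.
- O. Barndorff-Nielsen, J. Kent and M. Sørensen (1982). Normal variance-mean mixtures and z distributions. *Int. Statist. Rev.* 50.
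- I. Henderson, A. Mazoyer and F. Gamboa (2024). Adaptive inference with random ellipsoids through conformal conditional linear expectation. arXiv:2409.18508.
- W. Hoeffding (1953). On the distribution of the expected values of the order statistics. *Ann. Math. Statist.* 24.
- S. Hu and Y. Kang (2026). Coherence is not enough: aggregation constraints across predictive distributions, forecasts and decisions. arXiv:2609.15167.
- R. C. James (1947). Inner products in normed linear spaces. *Bull. Amer. Math. Soc.* 53.
- S. Kakutani (1939). Some characterizations of Euclidean space. *Japan. J. Math.* 16.
- L. Kong and Y. Zuo (2010). Smooth depth contours characterize the underlying distribution. *J. Multivariate Anal.* 101.
- S. Nagy, C. Schütt and E. Werner (2019). Halfspace depth and floating body. *Statist. Surveys* 13.
- A. Panagiotelis, G. Athanasopoulos, P. Gamakumara and R. J. Hyndman (2021). Forecast reconciliation: a geometric view with new insights on bias correction. *Int. J. Forecasting* 37.
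- G. Principato, G. Stoltz, Y. Amara-Ouali, Y. Goude, B. Hamrouche and J.-M. Poggi (2026a). Conformal prediction for hierarchical data. *Trans. Mach. Learn. Res.*; arXiv:2411.13479.
- G. Principato, Y. Amara-Ouali, Y. Goude, B. Hamrouche and J.-M. Poggi (2026b). Probabilistic forecasting of electric vehicle charging in a time-varying hierarchical infrastructure. arXiv:2610.13588.
- S. L. Wickramasuriya, G. Athanasopoulos and R. J. Hyndman (2019). Optimal forecast reconciliation for hierarchical and grouped time series through trace minimization. *J. Amer. Statist. Assoc.* 114.

## Appendices

Appendix A proves Theorem 1. Appendix B proves the results on MinT, and Appendix C constructs the examples.

## A Proof of the characterization (Theorem 1)

### A.1 Preliminaries

Let $z_1,\dots,z_T$ be independent copies of $z$. Let $R(u)$ be the difference between the $k$-th largest and the $k$-th smallest of the $u^\top z_t$; note that $2k\le T$. Put $F(u)=F_{T,\alpha}(u)=\mathbb E[R(u)^2]$. For residuals $a+Mz_t$,

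$$L_i(P)=R\big((PM)_i\big),\qquad \mathbb E\big[L_i(P)^2\big]=F\big((PM)_i\big). \tag{6}$$

**Lemma 1.** *We have $F(tu)=t^2F(u)$ for all real $t$, and $F(u)>0$ for $u\ne0$. The function $\sqrt F$ is Lipschitz.*

*Proof.* The first claim follows from $R(tu)=|t|R(u)$. For $u\neq0$, the variable $u^\top z$ is not constant. With positive probability, $k$ of its copies therefore lie below a suitable threshold and the others above it, in which case $R(u)>0$. Finally, $|R(u)-R(v)|\le2\|u-v\|\max_t\|z_t\|$, and Minkowski's inequality gives the last claim. ∎

The next lemma is the linear algebra behind MinT. Put $U_M=M^\top\ker(H^\top)$.

**Lemma 2.** *If $PH=H$, then $(PM)_i\in M_i+U_M$ for all $i$. For every positive definite $\Lambda$, there is a projection $P^\star$ onto $\mathrm{Im}(H)$ such that each $(P^\star M)_i$ is $\Lambda$-orthogonal to $U_M$, and hence minimizes $\|\cdot\|_\Lambda$ on $M_i+U_M$. If $M$ has rank $m$, then $P_{(M\Lambda M^\top)^{-1}}$ is such a projection.*

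*Proof.* The first claim holds because $H^\top(P^\top e_i-e_i)=0$.

Let $C=[-H_{\rm sub}\ \ \mathrm{Id}_{m-n}]$. Then $CH=0$, and the rows of $CM$ span $U_M$. Choose $B$ so that the rows of $([\mathrm{Id}_n\ 0]-BC)M$ are $\Lambda$-orthogonal to $U_M$. The matrix $P^\star=H([\mathrm{Id}_n\ 0]-BC)$ has the required properties.

For the last claim, the formula for $P_W$ gives $P_WW^{-1}v=0$ whenever $H^\top v=0$. With $W^{-1}=M\Lambda M^\top$, this is the required orthogonality. ∎

**Lemma 3.** *Let $f:\mathbb R^d\to\mathbb R$ be locally integrable and $N\ge2$. If $f(x_1+\dots+x_N)=f(x_1)+\dots+f(x_N)$ for almost all $(x_1,\dots,x_N)$, then $f$ is almost everywhere equal to a linear form.*

*Proof.* Differentiate, in the sense of distributions, in one coordinate of $x_1$ and one coordinate of $x_2$. All second derivatives of $f$ vanish, so $f$ is affine. Its constant term equals $N$ times itself, hence is zero. ∎

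We also use the following classical result.

**Kakutani–James theorem** (Kakutani, 1939; James, 1947). *A real normed space of finite dimension at least 3 is Euclidean if every linear hyperplane is the range of a linear projection of norm one.*

### A.2 Each guarantee is equivalent to a quadratic form

**Proposition 1.** *Fix one admissible pair. Then (W) for this pair, (O) for this pair, and the statement that $F_{T,\alpha}$ is a quadratic form are equivalent.*

*Proof.* **A quadratic $F$ gives (W) and (O).** This part follows the argument of Principato et al. (2026a). Write $F(u)=\|u\|_\Lambda^2$, where $\Lambda$ is positive definite by Lemma 1, and let $W=\mathrm{diag}(w)$. The sum $\sum_iw_iF((PM)_i)$ is the sum of the squared $W$-norms of the columns of $PM\Lambda^{1/2}$. Since $P_w$ does not increase the $W$-norm, (W) holds. Lemma 2 gives (O), together with the comparison to $\mathrm{Id}$.

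**A common construction.** By Assumption 1, there is $j>n$ such that $J=\{l\in[n]:H_{jl}\ne0\}$ has at least two elements. Given vectors $(x_l)_{l\in J}$ in $\mathbb R^d$, let $B$ be the $n\times d$ matrix with rows $x_l/H_{jl}$ for $l\in J$ and zero rows otherwise. Then

$$(HB)_l=x_l/H_{jl}\quad(l\in J),\qquad (HB)_j=\sum_{l\in J}x_l .$$

**(W) gives a quadratic $F$.** Let $h=e_j-\sum_{l\in J}H_{jl}e_l$, so that $H^\top h=0$. For $v\in\mathbb R^d$, take $M=HB+W^{-1}hv^\top$. Then $P_wM=HB$. By (6), property (W) says that

$$v\longmapsto w_jF\Big(\sum_{l\in J}x_l+\frac v{w_j}\Big)+\sum_{l\in J}w_lF\Big(\frac{x_l}{H_{jl}}-\frac{H_{jl}}{w_l}v\Big)$$

is minimal at $v=0$.

By Lemma 1 and Rademacher's theorem, $F$ is differentiable almost everywhere, with a locally bounded gradient satisfying $\nabla F(tu)=t\nabla F(u)$. So for almost all $(x_l)$, the first-order condition reads

$$\nabla F\Big(\sum_{l\in J}x_l\Big)=\sum_{l\in J}\nabla F(x_l).$$

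By Lemma 3, $\nabla F$ is almost everywhere linear. Euler's identity $2F(u)=u^\top\nabla F(u)$ and continuity show that $F$ is a quadratic form.

**(O) gives a quadratic $F$.** For $v\ne0$, define

$$G(x,v)=\min_{t\in\mathbb R}F(x+tv),$$

and let $\mathcal T(x,v)$ be the set of minimizers. By Lemma 1, these minimizers are bounded by a constant times $\|x\|/\|v\|$. Hence $G$ is locally Lipschitz on $\{v\neq0\}$.

*Step 1: minimizers add up.* Take $M=HB+e_jv^\top$. A projection $P$ onto $\mathrm{Im}(H)$ satisfies $Pe_j=H\beta$ for some $\beta\in\mathbb R^n$. Every $\beta$ occurs, because $e_j\notin\mathrm{Im}(H)$. With $t_l=H_{jl}\beta_l$, we get

$$(PM)_l=\frac{x_l+t_lv}{H_{jl}}\quad(l\in J),\qquad (PM)_j=\sum_{l\in J}x_l+\Big(\sum_{l\in J}t_l\Big)v .$$

Thus (O) provides numbers $t_l$ such that

$$t_l\in\mathcal T(x_l,v)\ \text{ for all }l\in J,\qquad \sum_{l\in J}t_l\in\mathcal T\Big(\sum_{l\in J}x_l,\ v\Big). \tag{7}$$

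*Step 2: minimizers are almost always unique.* Suppose that $G$ is differentiable at $(x,v)$ and $x\notin\mathbb Rv$. Let $t\in\mathcal T(x,v)$. For all small $y\in\mathbb R^d$,

$$G(x-ty,\ v+y)\le F(x+tv)=G(x,v),$$

so $\nabla_vG=t\nabla_xG$. Since $G$ is 2-homogeneous in $x$, we have $x^\top\nabla_xG=2G>0$. Therefore $t=x^\top\nabla_vG/(2G)$.

*Step 3: contractive projections.* By Step 2 and Fubini's theorem, for almost every $v$ the minimizer is unique for almost every $x$, and is a measurable, locally bounded function of $x$. By (7) and Lemma 3, it agrees almost everywhere with a linear form $\ell_v(x)$. By continuity,

$$F\big(x+\ell_v(x)v\big)=G(x,v)\le F(x)\qquad\text{for all }x.$$

Taking $x=v$ gives $\ell_v(v)=-1$. So $x\mapsto x+\ell_v(x)v$ is a projection with kernel $\mathbb Rv$ that maps the compact set $D=\{F\le1\}$ into itself.

*Step 4: conclusion.* The convex hull of $D$ is the unit ball of a norm, for which these projections have norm one. Projections of norm one and rank $d-1$ form a compact set, so there is one with kernel $\mathbb Rv$ for every $v\ne0$. Its adjoint is a norm-one projection of the dual space onto $v^\perp$. By the Kakutani–James theorem, the convex hull of $D$ is an ellipsoid.

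Every boundary point of an ellipsoid is extreme, and so belongs to $D$. As $D$ is star-shaped, it equals this ellipsoid. Hence $F$ is a quadratic form. ∎

### A.3 Eccentric shapes give quadratic forms

**Lemma 4.** *If $z$ is eccentric, then*

$$F_{T,\alpha}(u)=u^\top\Lambda_{T,\alpha}u\qquad\text{and}\qquad\mathbb E[R(u)]=\mathbb E[\zeta^+-\zeta^-]\,\|u\|_\Gamma .$$

*Proof.* A nondecreasing map commutes with taking order statistics, so (1) gives

$$R(u)\overset d=\|u\|_\Gamma(\zeta^+-\zeta^-)+u^\top\delta .$$

By symmetry, $(\zeta^-,\zeta^+)\overset d=(-\zeta^+,-\zeta^-)$. This substitution preserves $\zeta^+-\zeta^-$ and changes the sign of $\delta$. Hence $\mathbb E[\delta]=0$ and $\mathbb E[(\zeta^+-\zeta^-)\delta]=0$, which proves both formulas. ∎

### A.4 Quadratic forms give eccentric shapes

We may assume that $\mathbb E[z]=0$. Decompose $Q_u=A_u+S_u$, where

$$A_u(p)=\frac{Q_u(p)-Q_u(1-p)}2,\qquad S_u(p)=\frac{Q_u(p)+Q_u(1-p)}2 .$$

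Below, symmetry of functions is about $p=1/2$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(0,1)$.

The map $u\mapsto Q_u$ is continuous into $L^2$, since the monotone coupling gives $\|Q_u-Q_v\|_2^2\le\mathbb E[((u-v)^\top z)^2]$. Also, $Q_{-u}(p)=-Q_u(1-p)$ almost everywhere, so $S_{-u}=-S_u$. Finally, $\int S_u=0$.

**Lemma 5.** *Suppose that a finite linear relation $\sum_r\beta_rF_{T,\alpha}(u_r)=0$ holds for all admissible pairs. Then, for every bounded $f$ with $\int_0^1f=0$,*

$$\sum_r\beta_r\Big(\langle A_{u_r},f\rangle^2+\langle S_{u_r},f\rangle^2\Big)=0 .$$

*Proof.* Put $l=T+1-2k$, $X=p(1-q)$ and $Y=q-p$. The $k$-th smallest and $k$-th largest of $T$ uniform variables have joint density proportional to $X^{k-1}Y^{l-1}$ on $\{0<p<q<1\}$.

The reflection $(p,q)\mapsto(1-q,1-p)$ preserves this density and the increment $A_u(q)-A_u(p)$. It changes the sign of $S_u(q)-S_u(p)$. Therefore, for a constant $C_{k,l}>0$,

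$$F_{T,\alpha}(u)=C_{k,l}\iint_\Omega \Phi_u\,X^{k-1}Y^{l-1}\,dp\,dq,$$

where $\Omega=\{0<p<q<1-p\}$ and

$$\Phi_u(p,q)=\big(A_u(q)-A_u(p)\big)^2+\big(S_u(q)-S_u(p)\big)^2 .$$

Let $\Phi=\sum_r\beta_r\Phi_{u_r}$, an integrable function. Let $\mathcal S$ be the set of pairs of positive integers $(k,l)$ with $2k/(2k+l)\in I$. Each of them comes from the admissible pair $T=2k+l-1$, $\alpha=2k/(2k+l)$. Thus

$$\iint_\Omega\Phi\,X^{k-1}Y^{l-1}\,dp\,dq=0\qquad\text{for all }(k,l)\in\mathcal S .$$

Since $I$ is a nonempty open interval, $\mathcal S$ is closed under addition and contains two non-proportional pairs $(k_1,l_1)$ and $(k_2,l_2)$. Consider the bounded continuous map

$$\Psi=\big(X^{k_1}Y^{l_1},\ X^{k_2}Y^{l_2}\big).$$

It is injective on $\Omega$. Indeed, it determines $X$ and $Y$, hence the product and the sum of the two numbers $p<1-q$.

The image under $\Psi$ of the finite signed measure $\Phi X^{k_1-1}Y^{l_1-1}dp\,dq$ on $\Omega$ has bounded support, and all its moments vanish. It is therefore zero. By injectivity, the original measure vanishes on every compact subset of $\Omega$. So $\Phi=0$ almost everywhere on $\Omega$, and then on $(0,1)^2$, because $\Phi$ is invariant under the reflection and under exchanging $p$ and $q$.

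To conclude, expand the squares and use $\int f=0$:

$$\iint_{(0,1)^2}\Phi_u(p,q)f(p)f(q)\,dp\,dq=-2\langle A_u,f\rangle^2-2\langle S_u,f\rangle^2. \qquad ∎$$

**Proposition 2.** *If $F_{T,\alpha}$ is a quadratic form for every admissible pair, then $z$ is eccentric.*

*Proof.* Apply Lemma 5 to the parallelogram identity. A continuous function satisfying that identity is a quadratic form. So for every bounded $f$ of mean zero,

$$u\longmapsto\langle A_u,f\rangle^2+\langle S_u,f\rangle^2\quad\text{is a quadratic form.} \tag{8}$$

*The symmetric part is linear.* Let $f$ be bounded and symmetric, with mean zero. The function $\ell(u)=\langle S_u,f\rangle$ is continuous and odd, and by (8) its square is a quadratic form.

If this form had rank at least 2, the set $\{\ell\ne0\}$ would be connected. Then $\ell$ would have constant sign on it, contradicting oddness. Hence $\ell(u)^2=(b^\top u)^2$ for some $b$. By continuity and oddness, $\ell$ is one of the two linear forms $\pm b^\top u$.

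Such functions $f$ are dense among the symmetric mean-zero elements of $L^2$. So $u\mapsto S_u$ is linear: there is a symmetric function $\gamma:(0,1)\to\mathbb R^d$ such that $S_u=u^\top\gamma$ almost everywhere, for each $u$.

*The antisymmetric part is a norm times a fixed function.* Let $f$ be bounded, antisymmetric and nonnegative on $(1/2,1)$. Then $N_f(u)=\langle A_u,f\rangle$ is nonnegative, and $N_f^2$ is a quadratic form by (8).

For $f_0(p)=\mathrm{sign}(p-1/2)$, the form $N_{f_0}^2$ is positive definite, because $u^\top z$ is not constant for $u\neq0$. It is therefore an irreducible real polynomial. Now

$$N_fN_{f_0}=\tfrac12\big(N_{f+f_0}^2-N_f^2-N_{f_0}^2\big)$$

is a quadratic form whose square is divisible by $N_{f_0}^2$. By unique factorization it is a constant multiple of $N_{f_0}^2$. So $N_f/N_{f_0}$ is constant on $\mathbb R^d\setminus\{0\}$.

These functions $f$ span all bounded antisymmetric functions. Hence $A_u/N_{f_0}(u)$ does not depend on $u\ne0$. After rescaling, $A_u=\|u\|_\Gamma A$, where $\Gamma$ is positive definite and $A$ is nondecreasing and antisymmetric with $\|A\|_2=1$.

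*The curve of centers.* We have shown that $Q_u=\|u\|_\Gamma A+u^\top\gamma$ almost everywhere. Choose a set of full measure on which this holds for all rational $u$. For $p,q$ in this set, monotonicity of $Q_u$ and $Q_{-u}$ gives

$$\big|u^\top\big(\gamma(p)-\gamma(q)\big)\big|\le\|u\|_\Gamma\,|A(p)-A(q)|,$$

first for rational $u$ and then for all $u$.

Thus $\gamma=c\circ A$ almost everywhere on $(1/2,1)$, where $c$ is defined on a subset of $[0,\infty)$ and satisfies the Lipschitz condition in (1). Extend $c$ to the closure of its domain, then affinely across gaps and constantly beyond the endpoints. This preserves the condition.

By symmetry, $\gamma=c(|A|)$ almost everywhere on $(0,1)$. Taking for $\zeta$ the value of $A$ at a uniform random point yields (1). ∎

Theorem 1 follows from Propositions 1 and 2 and Lemmas 2 and 4.

## B Proofs of the results on MinT (Theorems 2 and 3)

Let $\Sigma_z$ be the covariance matrix of $z$, so that $\Sigma=M\Sigma_zM^\top$. We use two facts.

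**(a)** By Lemma 2, $(P_{\Sigma^{-1}}M)_i$ is the point of $M_i+U_M$ that is $\Sigma_z$-orthogonal to $U_M$.

**(b)** Given a subspace $U\subset\mathbb R^m$ of dimension $m-n$ and a vector $y\notin U$, some invertible $M$ satisfies $U_M=U$ and $M_1=y$. This holds because $e_1\notin\ker(H^\top)$.

### B.1 Proof of Theorem 2

If $z$ is elliptical, then $\Lambda_{T,\alpha}$ is proportional to $\Gamma=\Sigma_z$, and Theorem 1 gives the inequality.

Conversely, assume the inequality. After an affine change, $\mathbb E[z]=0$ and $\Sigma_z=\mathrm{Id}$. Let $u\ne0$ and $v\perp u$. Choose $U$ of dimension $m-n$ with $v\in U\subseteq u^\perp$, and apply (b) with $y=u+v$. By (a), the inequality at node 1 reads

$$F(u)\le F(u+v).$$

Hence $\cos^2(\theta)F(\omega)\le F(\omega')$ for unit vectors $\omega,\omega'$ at an angle $\theta<\pi/2$. For any two unit vectors, at an angle $\theta\le\pi$, cutting the arc between them into $N\ge3$ equal pieces gives

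$$\cos^{2N}(\theta/N)\,F(\omega)\le F(\omega').$$

Letting $N\to\infty$ shows that each $F_{T,\alpha}$ is constant on the unit sphere.

In particular $F_{T,\alpha}$ is quadratic, so $z$ is eccentric by Proposition 2, and $S_u$ is linear in $u$. Apply Lemma 5 to the relations $F(\omega)-F(\omega')=0$. For bounded symmetric $f$ of mean zero, the linear form $\langle S_u,f\rangle$ has a constant square on the sphere, so it vanishes. Thus $S_u=0$ for all $u$. By (2), $c(|\zeta|)=0$ almost surely, and $z$ is elliptical. ∎

### B.2 Proof of Theorem 3

By (6) and Lemma 4, $\mathbb E[L_i(P)]$ is a positive constant times $\|(PM)_i\|_\Gamma$. Lemma 2 then gives the first claim.

**Upper bound.** After a linear change, $\Gamma=\mathrm{Id}$. Since $\zeta$ is symmetric,

$$u^\top\Sigma_zu=\|u\|^2+\mathrm{Var}\big(u^\top c(|\zeta|)\big).$$

By (1), the last term is at most $\mathbb E\big[(u^\top c(|\zeta|)-u^\top c(0))^2\big]\le\|u\|^2$. So the eigenvalues of $\Sigma_z$ lie in $[1,2]$, and $\Sigma_z^2\preceq3\Sigma_z-2\,\mathrm{Id}$.

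The rest is the classical argument for Kantorovich's inequality. Let $x=(P_{\Sigma^{-1}}M)_i$ and $y=(PM)_i$; we may assume $x\ne0$. Since $y-x\in U_M$, fact (a) gives

$$x^\top\Sigma_zx=x^\top\Sigma_zy\le\|\Sigma_zx\|\,\|y\| .$$

Moreover,

$$\|\Sigma_zx\|^2\le3x^\top\Sigma_zx-2\|x\|^2\le\frac98\,\frac{(x^\top\Sigma_zx)^2}{\|x\|^2},$$

where the last step is $(3x^\top\Sigma_zx-4\|x\|^2)^2\ge0$. Together these give $\|x\|\le(3/\sqrt8)\|y\|$.

**Sharpness.** Use Theorem 4, which is proved independently below, with $\chi=\psi=\kappa$, $b=\beta e_2$, $0<\beta<1$ and $\Delta=(\mathrm{Id}-bb^\top)/\kappa$. Then

$$u^\top z\overset d=\|u\|\sinh\Theta+\beta u_2\cosh\Theta .$$

So $\Gamma$ is proportional to $\mathrm{Id}$, and $\Sigma_z$ is proportional to $\mathrm{diag}(1,\tau,1,\dots,1)$, where

$$\tau=1+\beta^2\,\frac{\mathrm{Var}(\cosh\Theta)}{\mathbb E[\sinh^2\Theta]}\le2 .$$

Integration by parts gives $\kappa\,\mathbb E[\sinh^2\Theta]=\mathbb E[\cosh\Theta]$. The fraction above is therefore at least

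$$1-\kappa\,\mathbb E[\cosh\Theta]=1-\kappa K_1(\kappa)/K_0(\kappa),$$

where $K_0,K_1$ are the modified Bessel functions. As $\kappa\to0$, we have $\kappa K_1(\kappa)\to1$ and $K_0(\kappa)\to\infty$. So $\tau\to2$ as $\kappa\to0$ and $\beta\to1$.

Set $x=\sqrt\tau e_1+e_2$ and $v=\sqrt\tau e_1-e_2$. Let $U$ be spanned by $v$ and the $e_r$ with $3\le r\le m-n+1$. Then $x$ is $\Sigma_z$-orthogonal to $U$. Let $y$ be the Euclidean projection of $x$ onto $v^\perp$, so that $y\in x+U$ and $y\notin U$. Choose $M$ by (b). By (a), $(P_{\Sigma^{-1}}M)_1=x$, and hence

$$\frac{\mathbb E[L_1(P_{\Sigma^{-1}})]}{\mathbb E[L_1(\mathrm{Id})]}=\frac{\|x\|}{\|y\|}=\frac{1+\tau}{2\sqrt\tau}\ \longrightarrow\ \frac3{\sqrt8}. \qquad ∎$$

## C Construction of the examples (Theorems 4 and 5)

### C.1 Proof of Theorem 4

Let $\xi$ be a standard normal variable independent of the mixing variables. Let $V_\kappa$ have density proportional to $v^{-1}e^{-\kappa(v+1/v)/2}$.

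**Index zero is eccentric.** We first recall the computation behind the hyperbola distribution. For real $\beta$, the density of $\beta V_\kappa+\sqrt{V_\kappa/\kappa}\,\xi$ at $x$ is proportional to

$$e^{\kappa\beta x}\int_0^\infty v^{-3/2}\exp\Big(-\frac\kappa2\Big((1+\beta^2)v+\frac{1+x^2}v\Big)\Big)dv .$$

Since $\int_0^\infty v^{-3/2}e^{-(pv+q/v)/2}dv=\sqrt{2\pi/q}\,e^{-\sqrt{pq}}$, this is proportional to

$$\frac1{\sqrt{1+x^2}}\exp\Big(-\kappa\big(\sqrt{1+\beta^2}\sqrt{1+x^2}-\beta x\big)\Big). \tag{9}$$

Put $x=\sinh\theta$ and $\beta=\sinh\theta_0$. The density of $\theta$ is then proportional to $e^{-\kappa\cosh(\theta-\theta_0)}$. Therefore

$$\beta V_\kappa+\sqrt{V_\kappa/\kappa}\;\xi\ \overset d=\ \sinh(\Theta+\theta_0)=\sqrt{1+\beta^2}\,\sinh\Theta+\beta\cosh\Theta .$$

In the setting of the theorem, $V\overset d=\eta V_\kappa$ and $\eta\kappa=\chi$. For $u\ne0$, multiply the last identity by $\sigma=\sqrt{\chi u^\top\Delta u}$ and take $\beta=\eta u^\top b/\sigma$. This gives (5).

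With $\rho^2=\mathbb E[\sinh^2\Theta]$, identity (5) is (1) for

$$\zeta=\frac{\sinh\Theta}\rho,\qquad\Gamma=\rho^2\big(\chi\Delta+\eta^2bb^\top\big),\qquad c(r)=\eta\sqrt{1+\rho^2r^2}\;b .$$

The Lipschitz condition holds because $|u^\top c'(r)|\le\rho\eta|u^\top b|\le\|u\|_\Gamma$.

**No other mixing distribution works.** Suppose that $z$ is eccentric. After a linear change, $\Delta=\mathrm{Id}$ and $b=\beta e_1$ with $\beta>0$. Put $Z=\sqrt V\xi$.

The variable $e_2^\top z\overset d=Z$ is symmetric. By (2), $e_2^\top c(|\zeta|)=0$ almost surely, and $Z\overset d=\sqrt{\Gamma_{22}}\,\zeta$. Also by (2), the distribution of $u^\top z$ determines $\|u\|_\Gamma$. That distribution is unchanged when $u_2$ changes sign, so $\Gamma_{12}=0$.

Now apply (1) to $u=(t/\beta)e_1+\sqrt{1-t^2/\beta^2}\,e_2$. We obtain a real number $\nu$ and an even Lipschitz function $h$ such that

$$Z+tV\ \overset d=\ \sqrt{1+\nu t^2}\,Z+t\,h(Z)\qquad\text{for }|t|<\beta .$$

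Let $\varphi$ be smooth with compact support. Apply a primitive of $\varphi$ to both sides, take expectations, and differentiate once and twice at $t=0$. This is allowed since $V$, $Z$ and $h(Z)$ are square-integrable. We get

$$\mathbb E[V\varphi(Z)]=\mathbb E[h(Z)\varphi(Z)],\qquad \mathbb E[V^2\varphi'(Z)]=\mathbb E[h(Z)^2\varphi'(Z)]+\nu\,\mathbb E[Z\varphi(Z)] . \tag{10}$$

Gaussian integration by parts gives $V\,\mathbb E[\varphi'(Z)\mid V]=\mathbb E[Z\varphi(Z)\mid V]$. Combined with the first identity in (10), applied to $\varphi'$ and to $x\varphi(x)$, it yields

$$\mathbb E[h(Z)\varphi'(Z)]=\mathbb E[Z\varphi(Z)],\qquad\mathbb E[V^2\varphi'(Z)]=\mathbb E[h(Z)Z\varphi(Z)] .$$

Let $f$ be the density of $Z$, which is positive and even. These identities and the second one in (10) say that, in the sense of distributions,

$$(hf)'=-xf,\qquad(h^2f)'=(\nu-h)\,xf . \tag{11}$$

Since $hf$ is integrable, the first equation shows that $hf$ agrees almost everywhere with $J(x)=\int_x^\infty yf(y)\,dy$. This function is positive and absolutely continuous. In particular, $h>0$ almost everywhere.

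The product rule for $hJ$ and the second equation of (11) now give $hh'=\nu x$ almost everywhere. Hence

$$h(x)=\sqrt{h_0^2+\nu x^2}\quad\text{with }h_0,\nu\ge0,\qquad(\log J)'=-x/h .$$

If $\nu=0$, then $f=J/h_0$ is a Gaussian density. The distribution of $Z$ determines that of $V$ through $\mathbb E[e^{isZ}]=\mathbb E[e^{-s^2V/2}]$. So $V$ would be constant, which is excluded.

Thus $\nu>0$, and $f$ is proportional to $e^{-h/\nu}/h$. Integrability forces $h_0>0$. Comparing with (9) at $\beta=0$ and $\kappa=h_0/\nu$ gives

$$Z\overset d=\frac{h_0}{\sqrt\nu}\sqrt{V_\kappa/\kappa}\;\xi=\sqrt{h_0V_\kappa}\;\xi .$$

Therefore $V\overset d=h_0V_\kappa$, which has a density of the stated form. ∎

### C.2 Proof of Theorem 5

Let $\zeta\sim\mathcal N(0,1)$, and define

$$\varphi_\varepsilon(u)=\mathbb E\Big[\cos\big(\|u\|\,|\zeta|\big)\,e^{i\varepsilon u^\top c(|\zeta|)}\Big],\qquad D_\varepsilon(u)=\varphi_\varepsilon(u)-e^{-\|u\|^2/2}.$$

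For fixed $u$, the map $t\mapsto\varphi_\varepsilon(tu)$ is the characteristic function of $\|u\|\zeta+\varepsilon u^\top c(|\zeta|)$. Restrict to $\varepsilon\le1$ with $\varepsilon\sup\|c'\|\le1/2$, which ensures the Lipschitz condition in (1). It remains to show that $\varphi_\varepsilon$ is the Fourier transform of a smooth log-concave density when $\varepsilon$ is small.

*Decay.* For a unit vector $\omega$, the map $x\mapsto x+\varepsilon\omega^\top c(|x|)$ is smooth, has derivative at least $1/2$, and is the identity outside a fixed compact set. Its derivatives of each order are bounded uniformly in $\omega$ and $\varepsilon$. The densities of the images of $\zeta$ under these maps therefore form a bounded set in the Schwartz space. Hence, for every $N$,

$$|D_\varepsilon(u)|\le C_N(1+\|u\|)^{-N},\qquad\text{uniformly in }\varepsilon. \tag{12}$$

*Support.* We have

$$D_\varepsilon(u)=\mathbb E\Big[\cos\big(\|u\|\,|\zeta|\big)\big(e^{i\varepsilon u^\top c(|\zeta|)}-1\big)\Big],$$

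and the integrand vanishes unless $|\zeta|$ lies in the support of $c$. The function $\cos(r\|u\|)$ is a power series in $\sum_ju_j^2$. It extends to an entire function on $\mathbb C^d$ of modulus at most $e^{r|u|}$. So $D_\varepsilon$ is entire, with exponential type bounded uniformly in $\varepsilon$.

By (12) and the Paley–Wiener theorem, $D_\varepsilon$ is the Fourier transform of a smooth function $f_\varepsilon$ supported in a fixed ball. This function is real because $D_\varepsilon(-u)=\overline{D_\varepsilon(u)}$, and it has integral $D_\varepsilon(0)=0$.

*Positivity.* As $\varepsilon\to0$, $D_\varepsilon\to0$ pointwise. By (12), Fourier inversion and dominated convergence, $f_\varepsilon$ and its first two derivatives tend to zero uniformly.

On the fixed ball, the standard Gaussian density $\phi_d$ is bounded below and $\nabla^2\log\phi_d=-\mathrm{Id}$. For small $\varepsilon$, the function $\phi_d+f_\varepsilon$ is therefore a positive, smooth, log-concave probability density. Its Fourier transform is $\varphi_\varepsilon$. ∎
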